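\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Lower bounds for absolute moments in a stationary framework: \\ when does the dyadic log-log plot of a Lamperti transform \\ identify the time contraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adapted absolute-moment method estimates the Hurst exponent $H$ and the time contraction $\theta$ of a delampertized fractional Brownian motion from log-log plots of its Lamperti transforms, with trial parameters $(H',\theta')$. We ask whether such a plot determines $\theta$ when the record is infinitely long and the empirical second moments are known exactly at all dyadic scales. With $H$ and the small-scale variance fixed, two values of $\theta$ give equivalent laws for the plot if $H'>H-1/4$, and mutually singular laws otherwise. In particular, a plot drawn with the true Hurst exponent cannot estimate $\theta$ consistently. For $H<3/4$, the equivalence extends to any finite family of plots with $H'>H-1/4$. Finally, for every $H$, if one knows all the absolute moments with at most $N$ equispaced increments, for all the transforms with $\theta'$ bounded below, then the optimal rate for $\theta$ on an infinite record is $(\ln N)^{-1/2}$.
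\end{abstract}

\section{Introduction}

Let $X$ be a fractional Brownian motion (fBm) of Hurst exponent $H\in(0,1)$ and volatility $\sigma>0$, that is a centred Gaussian process such that
$$\E[X_tX_s]=\frac{\sigma^2}{2}\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).$$
For a time contraction $\theta>0$, the delampertized fBm $Y_s=e^{-H\theta s}X_{\exp(\theta s)}$ is stationary~\cite{Lamperti,FBA}. It serves as a model for mean-reverting series~\cite{GarcinLamperti}, as does the fractional Ornstein-Uhlenbeck (fOU) process~\cite{CKM}. Each trial pair $(H',\theta')\in(0,1)\times(0,\infty)$ turns $Y$ back into a self-similar process, its Lamperti transform $Z_t=(\mathcal L_{H',\theta'}Y)_t=t^{H'}Y_{\ln(t)/\theta'}$.

Garcin~\cite{Garcin} builds on this transform a fast alternative to maximum likelihood (ML), the adapted absolute-moment (AAM) method. One draws the log-log plot of the mean squared increments of $Z$ against their duration, and one searches for the pair $(H',\theta')$ making it a line of slope $2H'$. Garcin's two theorems state that only the true pair gives stationary increments, and that only the true pair minimizes the theoretical objective for all sets of scales. They do not address the fluctuations of the plot. In his simulations, AAM is generally less accurate than ML for $\theta$, and he suggests that a better optimizer could help. He also recommends the plot as a check of the specification.

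We bound what any use of these plots can achieve. We fix $H$ and the small-scale variance $\sigma^2\theta^{2H}$, and we grant the statistician the exact plot at every dyadic scale, on a record of arbitrary length. Our main result, Theorem~\ref{th:single}, is a dichotomy: the plot of an infinite record determines $\theta$ if and only if $H'\leq H-1/4$. Above this threshold, and so at the true value $H'=H$, all values of $\theta$ give equivalent laws, and so does the fOU process with the same $H$ and small-scale variance. When $H<3/4$, Theorem~\ref{th:several} extends the lower bound to finitely many plots above the threshold. Theorem~\ref{th:rate} allows all orders of moments, all subdivisions into at most $N$ equal parts, and all transforms with $\theta'$ bounded below. The optimal rate on an infinite record is then $(\ln N)^{-1/2}$. These results concern the exact moments on which the theorems of~\cite{Garcin} are based. We do not analyse their kernel approximation in Algorithm~2 of that paper.

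The closest known phenomenon is the equivalence of Gaussian measures on a bounded window, which prevents the consistent estimation of a range parameter~\cite{IR,Stein,Zhang}. Here the window is infinite and the values of $Y$ entering the plot do determine $\theta$. The information is lost only when the moments are formed, and since these are not Gaussian, the Gaussian equivalence criteria do not apply. A gap of $1/4$ between Hurst exponents also governs the equivalence of a sum of fBms to a single fBm~\cite{vZ}, for a similar reason of square summability. For quadratic variations of Gaussian processes with non-stationary increments, laws of large numbers and central limit theorems are available~\cite{Begyn,Viitasaari,Han}. Other statistical uses of the Lamperti transform include~\cite{MM,LGJ,WP}. To our knowledge, no lower bound was known for procedures based on the log-log plot of a Lamperti transform.

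We first describe the model, then state the three theorems and their consequences for estimation and specification. The proofs are gathered in the appendices.

\section{Stationary framework}

The covariance function of $Y$ is $\sigma^2r(\theta s)$, where $r(s)=\cosh(Hs)-2^{2H-1}|\sinh(s/2)|^{2H}$~\cite{FBA}. By Theorem~1 of~\cite{Garcin}, the small-scale asymptote of the expected plot involves the true parameters only through $H$ and $\sigma^2\theta^{2H}$. We treat these two quantities as known, which can only strengthen a lower bound, and we normalize $\sigma^2\theta^{2H}=1$. We write $\PP_\theta$ for the resulting law of $Y$ and $F_\theta$ for its spectral density, with the convention $\E[Y_0Y_s]=\int e^{i\omega s}F_\theta(\omega)d\omega$.

The process is observed continuously on $[-T,0]$, with $T\in(0,\infty]$. Estimating $\theta$ from this record is easy. Indeed, $r$ decays exponentially, so
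\begin{equation}\label{eq:easy}
\frac1T\int_{-T}^0Y_s^2ds=\theta^{-2H}+O_{\PP}(T^{-1/2}).
\end{equation}

Our lower bounds also cover other models. Let $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. We denote by $\mathcal F_H$ the set of even integrable functions $F\geq0$ such that $1/F$ is locally integrable and
$$F(\omega)=c_H|\omega|^{-2H-1}\left(1+O(\omega^{-2})\right)\quad\text{as }|\omega|\to\infty.$$
Each $F\in\mathcal F_H$ defines a centred stationary Gaussian process with continuous paths. For instance, the fOU densities $c_H|\omega|^{1-2H}/(\kappa^2+\omega^2)$, $\kappa>0$, belong to $\mathcal F_H$.

\begin{lem}\label{lem:spec}
The density $F_\theta$ is positive, continuous, and belongs to $\mathcal F_H$. There is a constant $C$, depending only on $H$, such that $|\partial_\theta\ln F_\theta(\omega)|\leq C\theta/(\theta^2+\omega^2)$. If $H\geq1/4$, then $F_\theta(\omega)$ is a decreasing function of $\theta$ for every $\omega$.
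\end{lem}

Lemma~\ref{lem:spec} is proved in Appendix~\ref{app:spec}.

\section{Limits of absolute-moment estimation}

\subsection{Dyadic log-log plots}

For a pair $p=(H',\theta')$, the transform $Z=\mathcal L_pY$ is observed on $[t_a,1]$, where $t_a=e^{-\theta'T}$. When $T=\infty$, we set $t_a=0$ and $Z_0=0$. With $\tau=(1-t_a)/N$, the absolute moments of~\cite{Garcin} are
$$M_{k,N,t_a,1}(Z)=\frac1N\sum_{i=1}^N\left|Z_{t_a+i\tau}-Z_{t_a+(i-1)\tau}\right|^k.$$
Another choice of the time origin of $Y$ would only multiply them by known constants. We put $t_{j,i}=t_a+(1-t_a)i2^{-j}$ and
$$V_{p,j}=2^jM_{2,2^j,t_a,1}(Z)=\sum_{i=1}^{2^j}\left(Z_{t_{j,i}}-Z_{t_{j,i-1}}\right)^2.$$
Knowing the dyadic log-log plot of $p$ amounts to knowing the whole sequence $(V_{p,j})_{j\geq0}$. For a finite set $\mathcal P$ of pairs, we write $\Pi_T(Y)=(V_{p,j})_{p\in\mathcal P,\,j\geq0}$.

We say that two processes $Y^0$ and $Y^1$ have \emph{contiguous plots} on $\mathcal P$ if, for all sequences $T_n\in(0,\infty]$ and all measurable sets $A_n$,
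$$\PP\left(\Pi_{T_n}(Y^0)\in A_n\right)\to0\quad\Longleftrightarrow\quad\PP\left(\Pi_{T_n}(Y^1)\in A_n\right)\to0.$$
In this case, no test based on the plots separates the two processes with vanishing error probabilities as $T\to\infty$. Taking constant sequences, we also see that $\Pi_\infty(Y^0)$ and $\Pi_\infty(Y^1)$ have equivalent laws.

\subsection{A single plot}

\begin{thm}\label{th:single}
Let $H,H'\in(0,1)$, $\theta'>0$, and $\mathcal P=\{(H',\theta')\}$.
\begin{itemize}
\item[(i)] If $H'>H-1/4$, any two centred stationary Gaussian processes with spectral densities in $\mathcal F_H$ have contiguous plots. In particular, the laws of $\Pi_\infty(Y)$ under $\PP_\theta$, $\theta>0$, are all equivalent.
\item[(ii)] If $H'\leq H-1/4$, the laws of $\Pi_\infty(Y)$ under $\PP_\theta$, $\theta>0$, are pairwise singular. More precisely, for $T=\infty$, there is an estimator $\hat\theta_J$ depending only on $(V_{p,j})_{j\leq J}$ such that, for every $\theta$,
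$$\hat\theta_J-\theta=\begin{cases}O_{\PP_\theta}\left(J^{-1/2}\right)&\text{if }H'<H-1/4,\\ O_{\PP_\theta}\left((\ln J)^{-1/2}\right)&\text{if }H'=H-1/4.\end{cases}$$
\end{itemize}
\end{thm}

The two parts are proved in Appendices~\ref{app:equiv} and~\ref{app:sing}.

The threshold has the following heuristic explanation. When $T=\infty$, the $i$-th increment of level $j$ has a variance of order $2^{-2H'j}i^{2(H'-H)}$. The first few increments span a long duration of the original time and feel the mean reversion. They contribute a signal of order $2^{-2H'j}$. The others are almost insensitive to $\theta$, and contribute a noise of variance at least of order $2^{-4H'j}\sum_{i\leq2^j}i^{4(H'-H)}$. The resulting squared signal-to-noise ratios are summable over $j$ exactly when $H'>H-1/4$.

The main work is to exclude that some nonlinear combination of infinitely many scales cancels this noise. We extract from the recent part of the path one independent Gaussian variable per scale, which moves the corresponding statistic and hardly affects the others. These variables hide, in total variation, the effect of $\theta$ on the remote past.

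\subsection{Several plots and the AAM method}

The AAM method compares several plots computed from the same path, so we need their joint law.

\begin{thm}\label{th:several}
Let $H\in(0,3/4)$ and let $\mathcal P$ be a finite set of pairs $(H',\theta')$, all with $H'>H-1/4$. Then any two centred stationary Gaussian processes with spectral densities in $\mathcal F_H$ have contiguous plots on $\mathcal P$.
\end{thm}

This theorem is proved together with Theorem~\ref{th:single}(i), in Appendix~\ref{app:equiv}.

Consider now a search which, at each step, computes the dyadic plot of one pair, chosen in view of the previous plots, and which eventually returns an estimate $\hat\theta_T$. It may use a random seed independent of the data. We call it \emph{finitely branching} if, for each seed and each $n$, the pairs that it can visit within $n$ steps lie in a finite set which depends neither on $T$ nor on the data. A search on a fixed grid has this property. So does the Nelder-Mead algorithm started from a fixed simplex, which is the optimizer of~\cite{Garcin}, since each of its iterations has finitely many possible outcomes.

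\begin{cor}\label{cor:search}
Let $H<3/4$. Consider a finitely branching search which only visits pairs with $H'>H-1/4$ and whose number of steps is bounded in probability as $T\to\infty$, under each $\PP_\theta$. Then $\hat\theta_T\to\theta$ in $\PP_\theta$-probability for at most one value of $\theta$.
\end{cor}

The proof is in Appendix~\ref{app:cor}.

The objective function is arbitrary in Corollary~\ref{cor:search}, so changing the regression cannot restore consistency. Moreover, $\PP_\theta$ is the law of $\theta^{-H}$ times the process with $\sigma=1$. Our lower bounds for $\theta$ therefore also hold in the standard model $\sigma=1$, for every procedure which is unchanged when the data are multiplied by a constant. The AAM objective has this invariance.

\subsection{Arbitrary scales and orders}

We now remove the restrictions on $H'$, on the number of plots, on the order of the moments, and on the dyadic form of the scales. We only limit the resolution.

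\begin{thm}\label{th:rate}
Let $H\in(0,1)$ and $\theta_0,\theta_{\min}>0$. Let $\mathcal M_{N,T}$ be the collection of the moments $M_{k,n,t_a,1}(\mathcal L_{H',\theta'}Y)$ for all $k>0$, $n\leq N$, $H'\in(0,1)$, and $\theta'\geq\theta_{\min}$. There is $c>0$ such that, for all $N\geq2$, all $T\in(0,\infty]$, and every estimator $\hat\theta$ based on $\mathcal M_{N,T}$,
$$\sup_{\theta\in[\theta_0,\theta_0+1]}\PP_\theta\left(|\hat\theta-\theta|\geq\frac{c}{\sqrt{\ln N}}\right)\geq\frac13.$$
For $T=\infty$, the rate $(\ln N)^{-1/2}$ is attained, locally uniformly in $\theta$, using only $k=2$, dyadic scales, one value of $\theta'$, and values of $H'$ in any prescribed open subinterval of $(0,1)$.
\end{thm}

Theorem~\ref{th:rate} is proved in Appendix~\ref{app:rate}.

The lower bound does not decrease with $T$, in contrast with~\eqref{eq:easy}. With a fixed set of subdivisions, even an exact minimization of the AAM objective over $\theta'\geq\theta_{\min}$ is therefore inconsistent. The last statement of the theorem shows that the finiteness of $\mathcal P$ cannot be dropped from Theorem~\ref{th:several}.

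\subsection{Model specification}

When $H>1/2$, the fOU process has long memory and the delampertized fBm does not~\cite{CKM}. Yet both spectral densities belong to $\mathcal F_H$. Suppose that the null hypothesis is $\PP_\theta$ and that one draws the dyadic plot with the exact parameters $(H',\theta')=(H,\theta)$. By Theorem~\ref{th:single}(i), no test of level $\alpha<1$ based on this plot has a power tending to $1$, as $T\to\infty$, against the fOU process with the same $H$ and small-scale variance. If the level tends to $0$, so does the power. The same holds against a delampertized fBm with any other value of $\theta$ and the same small-scale variance.

\section{Conclusion}

The expected log-log plots single out the true Lamperti transform, but an observed dyadic plot determines $\theta$ only if its trial exponent is too small by at least $1/4$. To obtain a polynomial rate with subdivisions of polynomial size, one must leave the setting of Theorem~\ref{th:rate}, for instance by averaging in the original time as in~\eqref{eq:easy}. We leave open whether Theorem~\ref{th:several} holds for $H\geq3/4$, and whether Theorem~\ref{th:single}(i) holds when the plot contains all the subdivisions instead of the dyadic ones.

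\appendix

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

\begin{proof}
We have $F_\theta(\omega)=\theta^{-2H-1}f(\omega/\theta)$, where $f$ is the spectral density of $r$.
\begin{itemize}
\item We first recover the known expression of $f$~\cite{NP,FBA}. For $s>0$, the function $2r(s)=e^{-Hs}+e^{Hs}-e^{Hs}(1-e^{-s})^{2H}$ decays exponentially. For $\operatorname{Re}z>H$, its Laplace transform is
$$\frac{2z}{z^2-H^2}-\frac{\Gamma(2H+1)\Gamma(z-H)}{\Gamma(z+H+1)}.$$
By analytic continuation, the real part of this expression at $z=i\lambda$ is $2\pi f(\lambda)$. The reflection formula then gives
$$f(\lambda)=c_H\left|\frac{\Gamma(i\lambda-H)}{\Gamma(i\lambda+1/2)}\right|^2.$$
This function is positive and continuous, and $\lambda^{2H+1}f(\lambda)\to c_H$ by Stirling's formula.

\item For $\lambda>0$, let $G(\lambda)=\frac\lambda2\frac{d}{d\lambda}\ln(\lambda^{2H+1}f(\lambda))$, so that $\theta\,\partial_\theta\ln F_\theta(\omega)=-2G(|\omega|/\theta)$. Let $\mu$ be the probability measure with density $\rho(x)=2\lambda^2x(\lambda^2+x^2)^{-2}\mathbf 1_{x>0}$, for which $\mu[0,x]=x^2/(x^2+\lambda^2)$. Let $\Sigma(x)=\sum_{n\geq0}\rho(n+x)$. Differentiating the product $|\Gamma(x)/\Gamma(x+i\lambda)|^2=\prod_{n\geq0}(1+\lambda^2/(n+x)^2)$ yields
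\begin{equation}\label{eq:G}
G(\lambda)=\frac{H^2}{H^2+\lambda^2}+\int_{1-H}^{1/2}(1-\Sigma(x))dx,
\end{equation}
where the integral is oriented. Since $\int_0^1\Sigma=1$, the function $G$ is bounded.

\item Let $b_2$ be the $1$-periodic extension of $x^2-x+1/6$, whose range is $[-1/12,1/6]$. Two integrations by parts give $\Sigma(x)-1=-\frac12\int b_2(u-x)\,d\rho'(u)$ for $x\in(0,1)$. The function $\lambda^2\rho'$ jumps from $0$ to $2$ at the origin, decreases to $-1/2$, and then increases to $0$. Therefore
\begin{equation}\label{eq:EM}
|\Sigma(x)-1|\leq\frac5{12\lambda^2}\ \text{ on }(0,1),\qquad\Sigma(x)-1\geq-\frac7{48\lambda^2}\ \text{ on }\left[\tfrac12,\tfrac34\right].
\end{equation}
For the second bound, we used that $b_2(-x)\leq0$ on this interval, so that the jump contributes a nonnegative term. The first bound shows that $|G(\lambda)|\leq C/(1+\lambda^2)$. This proves the bound on $\partial_\theta\ln F_\theta$ and, by integration, that $F_\theta\in\mathcal F_H$.

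\item It remains to show that $G>0$ when $H\geq1/4$. Put $d=|H-1/2|$. Then $d\leq H^2/2$ if $H\geq1/2$, and $d\leq4H^2$ if $1/4\leq H<1/2$.

Suppose that $\lambda^2>3/4$. By~\eqref{eq:EM}, the integral in~\eqref{eq:G} is at least $-5H^2/(24\lambda^2)$ in the first case and $-7H^2/(12\lambda^2)$ in the second. So $G>0$, because $5H^2<19\lambda^2$ in the first case and $7H^2<5\lambda^2$ in the second.

Suppose that $\lambda^2\leq3/4$. Then $\rho$ decreases on $[1/2,\infty)$. If $H\geq1/2$, we get
$$\int_{1-H}^{1/2}\Sigma\leq\mu[0,\tfrac12]+d\,\mu[\tfrac12,\infty)<\mu[0,H]+d,$$
so $G>0$. If $H<1/2$, we get $\int_{1/2}^{1-H}\Sigma\geq d\,\mu[\frac12,\infty)$, so $G\geq\mu[0,H]-d\,\mu[0,\frac12]$. This is positive since $\mu[0,H]>4H^2\mu[0,\frac12]$. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorems~\ref{th:single}(i) and~\ref{th:several}}\label{app:equiv}

\subsection{Notation}

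Let $\nu=H+1/2$. For a function $g(s)=\int e^{i\omega s}\hat g(\omega)d\omega$, we use the Sobolev and Cameron-Martin norms
$$\|g\|_{(x)}^2=\int(1+\omega^2)^x|\hat g|^2d\omega,\qquad\|g\|_F^2=\int\frac{|\hat g|^2}{F}d\omega.$$
If $Y$ has spectral density $F$ and $\ell$ is a finite real combination of point evaluations, then
\begin{equation}\label{eq:dual}
\Var\ell(Y)=\sup_{\|g\|_F\leq1}|\ell(g)|^2.
\end{equation}
If $F\in\mathcal F_H$ and the support of $g$ has measure at most $K$, then
\begin{equation}\label{eq:CM}
\|g\|_F\leq C_K\|g\|_{(\nu)}.
\end{equation}
Indeed, $1/F\leq C|\omega|^{2\nu}$ at high frequencies, while at low frequencies $1/F$ is integrable and $|\hat g|^2\leq K\|g\|_{L^2}^2$. The inequality $1+(\omega+\omega')^2\leq2(1+\omega^2)(1+\omega'^2)$ also gives
\begin{equation}\label{eq:Peetre}
\|\psi e^{i\omega\cdot}\|_{(\nu)}^2\leq C(1+\omega^2)^\nu\|\psi\|_{(2)}^2.
\end{equation}

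Let $m=|\mathcal P|$ and $q=(H'_q,\theta'_q)\in\mathcal P$. The \emph{grid of level $j$} of $q$ is the set of times $\ln(t_{j,i})/\theta'_q$ with $t_{j,i}>0$. These grids increase with $j$. For $j\geq1$ and $1\leq i\leq2^{j-1}$, we put
$$\delta_{q,j,i}g=(\mathcal L_qg)(t_{j,2i})-2(\mathcal L_qg)(t_{j,2i-1})+(\mathcal L_qg)(t_{j,2i-2}).$$
We view $V_{q,j}$ as a symmetric bilinear form of the path, and we define $U_{q,j}(g,g')=\sum_i\delta_{q,j,i}g\,\delta_{q,j,i}g'$. Since $2(x^2+y^2)-(x+y)^2=(x-y)^2$,
\begin{equation}\label{eq:UV}
U_{q,j}=2V_{q,j}-V_{q,j-1}.
\end{equation}
To treat both theorems at once, we write $B=U$ for Theorem~\ref{th:single}(i) and $B=V$ for Theorem~\ref{th:several}. Let $\gamma=\min(H,\min_qH'_q)$. We set $\beta=2\gamma$ if $B=U$ and $\beta=\min(2\gamma,1)$ if $B=V$. In both cases, the assumptions mean that
\begin{equation}\label{eq:beta}
\beta>2H-1/2.
\end{equation}
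Constants $C$ may depend on $H$, on $\mathcal P$, and on the spectral densities. They do not depend on $T$, on the levels, or on the parameter $L$ introduced below.

\subsection{Reduction to the remote past}

Let $F^0,F^1\in\mathcal F_H$. Then $F^*=\min(F^0,F^1)\in\mathcal F_H$. By transitivity, it suffices to compare a process $Y^*$ of density $F^*$ with $Y=Y^*+W$, where $W$ is an independent stationary Gaussian process whose density $F_W$ is integrable and $O(|\omega|^{-2H-3})$.

Let $\chi_0$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $L\geq1$, we put
$$\chi(s)=\chi_0(-s-L)\chi_0(s+T),\qquad w=\chi W,$$
the second factor being $1$ when $T=\infty$. Thus $w$ vanishes outside $(-T,-L)$.

\begin{prop}\label{prop:mask}
Let $X$ now denote either $Y^*$ or $Y$. For both signs,
$$\sup_{T\in(0,\infty]}\TV\left(\Pi_T(X),\Pi_T(X\pm w)\right)\to0\quad\text{as }L\to\infty.$$
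\end{prop}

We first deduce the two theorems from this proposition. On $[-T,0]$, the function $1-\chi$ agrees with a smooth function $\psi$ whose support has measure at most $L+4$ and whose first two derivatives are uniformly bounded. By~\eqref{eq:CM} and~\eqref{eq:Peetre},
$$\E\|\psi W\|_{F^*}^2\leq C_L\int(1+\omega^2)^\nu F_W(\omega)d\omega<\infty,$$
uniformly in $T$. For a deterministic $g$, the Cameron-Martin formula and the Cauchy-Schwarz inequality give $\PP(Y^*+g\in A)\leq\exp(\|g\|_{F^*}^2/2)\,\PP(Y^*\in A)^{1/2}$. We apply this conditionally on $W$, with $g=\pm\psi W$, noting that $\psi W=W-w$ on $[-T,0]$. For each fixed $L$, we obtain
\begin{align*}
\PP(\Pi_{T_n}(Y^*)\in A_n)\to0&\ \Longrightarrow\ \PP(\Pi_{T_n}(Y-w)\in A_n)\to0,\\
\PP(\Pi_{T_n}(Y)\in A_n)\to0&\ \Longrightarrow\ \PP(\Pi_{T_n}(Y^*+w)\in A_n)\to0.
\end{align*}
Letting $L\to\infty$, Proposition~\ref{prop:mask} removes $w$ from the right-hand sides. This is the required contiguity.

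We now turn to Proposition~\ref{prop:mask}. We may assume that $T>L$, since $w=0$ otherwise. Let $J=\lfloor L\min_q\theta'_q/\ln2\rfloor$. As $L\to\infty$, we have $J\to\infty$ and $t_a\to0$ for every pair. Since $t_{j,i}\geq2^{-j}$ for $i\geq1$, and $w(-T)=0$ when $T$ is finite, the process $w$ vanishes on all the grids of level $j<J$.

\subsection{Perturbations acting on a single scale}

\begin{lem}\label{lem:bumps}
Let $n_l=\lfloor2^l/l\rfloor$. For $L$ large and $T>L$, there are smooth functions $\phi_{l,p,i}$ and $\tilde\phi_{l,p,i}$, indexed by $l\geq J$, $p\in\mathcal P$, and $1\leq i\leq n_l$, with the following properties.
\begin{itemize}
\item[(a)] All the supports lie in a fixed compact interval $I$. At level $l$, they have diameter at most $C2^{-l}$, each point belongs to at most $C$ of them, and the derivatives of order $k\in\{0,1,2\}$ are bounded by $C2^{(k-H)l}$.
\item[(b)] The function $\phi_{l,p,i}$ vanishes on all the grids of level less than $l$.
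\item[(c)] We have $B_{q,j}(\phi_{l,p,i},\tilde\phi_{l,p,i})=0$ for all $q$ and all $j\neq l$. The $m\times m$ matrix
$$(A_l)_{qp}=\frac{2^{2Hl}}{n_l}\sum_{i=1}^{n_l}B_{q,l}(\phi_{l,p,i},\tilde\phi_{l,p,i})$$
is invertible, with $\|A_l^{-1}\|\leq C$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{One plot, $B=U$.} Choose a smooth $\varphi$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Choose a smooth compactly supported $\tilde\varphi$ equal to $|x-\frac12|$ on $[0,\frac14]\cup\{\frac12\}\cup[\frac34,1]$. The second difference of a function on an interval is taken at its endpoints and midpoint. On $[0,1]$, it is $-2$ for $\varphi$ and $1$ for $\tilde\varphi$. On each half of $[0,1]$, it is $0$ for $\tilde\varphi$. On each shorter dyadic subinterval, either $\varphi$ is constant or $\tilde\varphi$ is affine. So the product of the two second differences vanishes on every proper dyadic subinterval.

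Take $n_l$ of the intervals $[t_{l-1,k-1},t_{l-1,k}]$ contained in $[\frac12,\frac34]$. For each of them, define $\mathcal L_p\phi$ and $\mathcal L_p\tilde\phi$ as $2^{-Hl}\varphi$ and $2^{-Hl}\tilde\varphi$ composed with the increasing affine map sending this interval onto $[0,1]$. Then (a), (b), and (c) hold, with $A_l=-2$.

\emph{Several plots, $B=V$.} Let $\lambda_q(s)=e^{-\theta'_qs}/\theta'_q$. Choose distinct times $s_p\in(-2,-1)$ such that $\lambda_q(s_p)/\lambda_p(s_p)$ is irrational whenever $\theta'_q\neq\theta'_p$. This excludes only countably many values. Fix $p$ and write $\lambda_q=\lambda_q(s_p)$. There is $\varepsilon>0$ such that
\begin{align}
|2k\lambda_p-2k'\lambda_q|&>3\varepsilon&&\text{for }1\leq k<m,\ k'\in\mathbb Z,\ \theta'_q\neq\theta'_p,\label{eq:sep1}\\
|\lambda_p-2^{-k}\lambda_q|&>3\varepsilon&&\text{for integers }k\geq0,\text{ unless }k=0\text{ and }\theta'_q=\theta'_p.\label{eq:sep2}
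\end{align}
In particular $\lambda_p>6\varepsilon$. Within a distance $O(1/l)$ of $s_p$, the grid of level $j\geq l-1$ of $q$ has spacings $\lambda_q2^{-j}(1+o(1))$, uniformly as $L\to\infty$.

Take the first $mn_l$ points to the right of $s_p$ which belong to the grid of level $l$ of $p$ but not to its grid of level $l-1$. Split them into $n_l$ groups of $m$ consecutive points. If $\theta'_q\neq\theta'_p$, then by~\eqref{eq:sep1} at most one point of a group is within $\varepsilon2^{-l}$ of the grid of level $l-1$ of $q$. If $\theta'_q=\theta'_p$, none is. Each group therefore contains a point $x$ at a distance more than $\varepsilon2^{-l}$ from all the grids of level $l-1$. Let $\tilde x$ be its right neighbour in the grid of level $l$ of $p$. With a smooth $\varphi$ supported in $(-1,1)$ and such that $\varphi(0)=1$, we set
$$\phi(s)=2^{-Hl}\varphi\left(2^l(s-x)/\varepsilon\right),\qquad\tilde\phi(s)=2^{-Hl}\varphi\left(2^l(s-\tilde x)/\varepsilon\right).$$
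Properties (a) and (b) hold, and (b) gives $V_{q,j}(\phi,\tilde\phi)=0$ for $j<l$.

Let $j\geq l$. The two supports are disjoint, so $V_{q,j}(\phi,\tilde\phi)\neq0$ requires two consecutive grid points, one in each support. This implies $|\lambda_p-2^{l-j}\lambda_q|\leq2\varepsilon+o(1)$, hence $j=l$ and $\theta'_q=\theta'_p$ by~\eqref{eq:sep2}. In that case, $V_{q,l}(\phi,\tilde\phi)=-2^{-2Hl}\exp(H'_q\theta'_q(x+\tilde x))$. Consequently, uniformly in $l\geq J$ and $T>L$,
$$(A_l)_{qp}\to-\mathbf 1_{\theta'_q=\theta'_p}\exp(2H'_q\theta'_qs_p).$$
The limit is block diagonal. Each block is invertible, because a nontrivial combination of $d$ distinct real exponentials has fewer than $d$ real zeros.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mask}}

We condition on everything except some Gaussian coordinates, as in the stratification method of~\cite{DLS}. Here there are infinitely many such coordinates and their directions are random.

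\begin{proof}
We take $L$ large enough for Lemma~\ref{lem:bumps} to apply and for $I\subset(1-L,\infty)$ to hold.
\begin{itemize}
\item \emph{Extraction of independent variables.} Let $g_l$ be a combination of the functions $\phi$ and $\tilde\phi$ of level $l$, with coefficient vector $a_l$. By (a), $\|g_l\|_{(x)}\leq C2^{(x-\nu)l}|a_l|$ for $x\in\{0,2\}$, and thus for $x\in[0,2]$ by H\"older's inequality. For $l\leq l'$,
$$|\langle g_l,g_{l'}\rangle_{(\nu)}|\leq\|g_l\|_{(\nu+1/2)}\|g_{l'}\|_{(\nu-1/2)}\leq C2^{-(l'-l)/2}|a_l||a_{l'}|.$$
With~\eqref{eq:CM}, this gives $\|\sum_lg_l\|_{F^*}^2\leq\kappa^{-2}\sum_l|a_l|^2$ for a constant $\kappa>0$. By~\eqref{eq:dual} and duality, $\kappa^2\sum(\ell(\phi)^2+\ell(\tilde\phi)^2)\leq\Var\ell(Y^*)$ for every $\ell$. On the countable union of the grids, we can therefore realize $Y^*$ as
$$Y^*=R+\kappa\sum_{l,p,i}\left(\zeta_{l,p,i}\phi_{l,p,i}+\tilde\zeta_{l,p,i}\tilde\phi_{l,p,i}\right),$$
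where $R$ is a centred Gaussian process, the $\zeta$ and $\tilde\zeta$ are standard Gaussian variables, and all these objects and $W$ are independent. For $\alpha=(l,p)$, we put
$$\epsilon_{\alpha,i}=\operatorname{sign}(\tilde\zeta_{\alpha,i}),\qquad\xi_\alpha=n_l^{-1/2}\sum_i\epsilon_{\alpha,i}\zeta_{\alpha,i},\qquad u_\alpha=\kappa n_l^{-1/2}\sum_i\epsilon_{\alpha,i}\phi_{\alpha,i}.$$
Let $\mathcal G$ be generated by $R$, $W$, the $\tilde\zeta$, and the residuals $\zeta_{\alpha,i}-n_l^{-1/2}\epsilon_{\alpha,i}\xi_\alpha$. By orthogonal decomposition given the signs, the $\xi_\alpha$ are independent standard Gaussian variables, independent of $\mathcal G$. Moreover,
\begin{equation}\label{eq:decomp}
X=X^\circ+\sum_\alpha\xi_\alpha u_\alpha,
\end{equation}
where $X^\circ$ and the $u_\alpha$ are $\mathcal G$-measurable. By (b), only the levels $l\leq j$ contribute on a grid of level $j$.

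\item \emph{The main term.} Since $\E[\epsilon_{\alpha,i}X]=\kappa\sqrt{2/\pi}\,\tilde\phi_{\alpha,i}$, property (c) gives
\begin{equation}\label{eq:mean}
2\E\left[B_{q,j}(u_{l,p},X)\right]=\mathbf 1_{j=l}(D_j)_{qp},\qquad D_j=2\kappa^2\sqrt{2n_j/\pi}\,2^{-2Hj}A_j.
\end{equation}
In particular, $\|D_j^{-1}\|\leq C\sqrt j\,2^{(2H-1/2)j}$.

\item \emph{The error terms.} We claim that, for $j\geq J$, each of the variables
\begin{equation}\label{eq:errors}
B_{q,j}(w,X),\quad B_{q,j}(w,w),\quad B_{q,j}(u_\alpha,u_{\alpha'}),\quad B_{q,j}(u_\alpha,X)-\E[B_{q,j}(u_\alpha,X)]
\end{equation}
has an $L^1$ norm at most $Cj^22^{-\beta j}$. It suffices to prove the bound $Cj2^{-2\gamma j}$ with $U$ in place of $B$. Indeed, $w$ and $u_\alpha$ vanish on the grids of level $J-1$, so~\eqref{eq:UV} gives $V_{q,j}=\sum_{k=J}^j2^{k-j-1}U_{q,k}$ for these arguments.

By the bounds on the spectral densities, $X$ and the mean-square derivative of $w$ are bounded and $H$-H\"older in $L^2(\PP)$, uniformly in time. Let $t=t_{j,2i-1}$ and $h=(1-t_a)2^{-j}$, so that $ih\leq t\leq1$. Then
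\begin{equation}\label{eq:delta}
\begin{aligned}
\|\delta_{q,j,i}X\|_2&\leq Ct^{H'_q}(h/t)^H\leq C2^{-\gamma j},\\
\|\delta_{q,j,i}w\|_2&\leq Ct^{H'_q}(h/t)^{1+H}\leq C2^{-\gamma j}/i.
\end{aligned}
\end{equation}
For $t\geq3h$, this follows by rescaling $[t-h,t+h]$ by the factor $1/t$. For $t<3h$, each of the three terms of the second difference has a norm at most $Ch^{H'_q}$. Summing over $i$ bounds the first two variables in~\eqref{eq:errors}.

Let $\alpha=(l,p)$ with $l\leq j$, the other terms being zero. By (a), at most $C2^{j-l}$ second differences of level $j$ of $\phi_{\alpha,i}$ are nonzero, and each is at most $C2^{(2-H)l-2j}$ in absolute value. They are located where $t$ is bounded away from $0$, so the corresponding second differences of $X$ have a norm at most $C2^{-Hj}$. Using the bounded overlap, we get
\begin{align*}
U_{q,j}(u_\alpha,u_\alpha)&\leq C2^{-2Hj}2^{-(3-2H)(j-l)},\\
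\|U_{q,j}(\phi_{\alpha,i},X)\|_2&\leq C2^{-2Hj}2^{-(1-H)(j-l)}.
\end{align*}
The first line and the Cauchy-Schwarz inequality bound the third variable.

For the fourth, we drop the index $\alpha$ and put $G_i=U_{q,j}(\phi_i,X)$. By joint Gaussianity, $G_i=\sum_kb_{ik}\tilde\zeta_k+G_i^\perp$, with $(G_i^\perp)$ centred and independent of $(\tilde\zeta_k)$. The variables $\epsilon_i\tilde\zeta_k$ have a variance at most $1$, and $\epsilon_i\tilde\zeta_k$ and $\epsilon_{i'}\tilde\zeta_{k'}$ are uncorrelated unless $\{i,k\}=\{i',k'\}$. Hence
$$\Var\Big(\sum_i\epsilon_iG_i\Big)\leq2\sum_{i,k}b_{ik}^2+\sum_i\E[(G_i^\perp)^2]\leq2\sum_i\E[G_i^2]\leq Cn_l2^{-4Hj}.$$
Multiplying by $\kappa^2/n_l$ proves the claim.

\item \emph{A finite-dimensional fact.} Let $\xi$ be a standard Gaussian vector of $\mathbb R^m$ and let $Q:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $2$, with coefficients bounded by $\eta$. Then
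\begin{equation}\label{eq:poly}
\TV(\xi+Q(\xi),\xi)\leq C\eta^{1/2}.
\end{equation}
We may indeed assume that $\eta$ is small. On the ball of radius $\eta^{-1/6}$, we have $|Q|\leq C\eta^{2/3}$ and $\|\nabla Q\|\leq C\eta^{5/6}$. So $x\mapsto x+Q(x)$ is injective on this ball, and the Gaussian density $g$ satisfies $g(x+Q(x))\det(\mathrm{Id}+\nabla Q(x))\geq(1-C\eta^{1/2})g(x)$ there. The complement of the ball has a probability at most $C\eta^{1/2}$. A change of variables gives $\PP(\xi+Q(\xi)\in A)\leq\PP(\xi\in A)+C\eta^{1/2}$ for every Borel set $A$, which is~\eqref{eq:poly}.

\item \emph{Comparison of the two laws.} Let $X'$ be $X$ or $X\pm w$. For $j\geq J$, write $B_j=(B_{q,j})_q$, $\xi_j=(\xi_{j,p})_p$, and
$$\Theta_j=D_j^{-1}\left(B_j(X',X')-B_j(X^\circ,X^\circ)\right).$$
No difference of level $j\geq J$ involves both a point of $I$ and a point of $(-\infty,-L]$. Thus $B_j(w,u_\alpha)=0$, and $B_j(w,X)=B_j(w,X^\circ)$ is $\mathcal G$-measurable. We expand the quadratic form with~\eqref{eq:decomp}. The linear coefficient of $\xi_\alpha$ is twice the $\mathcal G$-measurable variable
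$$B_j(u_\alpha,X^\circ)=B_j(u_\alpha,X)-\sum_{\alpha'}\xi_{\alpha'}B_j(u_\alpha,u_{\alpha'}).$$
At most $mj$ indices $\alpha$ contribute. By~\eqref{eq:mean} and~\eqref{eq:errors}, we obtain $\Theta_j=\xi_j+Q_j(\xi_j)$, where $Q_j$ has degree at most $2$ and coefficients measurable with respect to $\mathcal G_{j-1}=\mathcal G\vee\sigma(\xi_l,\,l<j)$. The largest absolute value $\eta_j$ of these coefficients satisfies
$$\E[\eta_j]\leq Cj^C2^{-(\beta-2H+1/2)j}.$$
By~\eqref{eq:poly}, the law of $\Theta_j$ given $\mathcal G_{j-1}$ is within $C\eta_j^{1/2}$ of the standard Gaussian law. Since $X^\circ$ and $(\Theta_l)_{l<j}$ are $\mathcal G_{j-1}$-measurable, an induction on $j$ followed by a passage to the limit gives
$$\TV\left((X^\circ,(\Theta_j)_{j\geq J}),(X^\circ,(\xi_j)_{j\geq J})\right)\leq C\sum_{j\geq J}\E[\eta_j]^{1/2}.$$
By~\eqref{eq:beta}, the right-hand side tends to $0$ as $L\to\infty$, uniformly in $T$.

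Finally, the plots of $X'$ coincide with those of $X^\circ$ at the levels $j<J$. By the definition of $\Theta_j$ and by~\eqref{eq:UV}, $\Pi_T(X')$ is a measurable function of $(X^\circ,(\Theta_j)_{j\geq J})$. This function is the same for $X'=X$ and for $X'=X\pm w$. The triangle inequality concludes the proof. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:single}(ii)}\label{app:sing}

\begin{proof}
Here $T=\infty$, and $H>1/4$ because $H'>0$. We drop the index $p$ and put
$$e_{j,i}(g)=2^{H'j}i^{H-H'}\delta_{j,i}g,\qquad S_j=2^{2H'j}U_j(Y,Y)=\sum_{i=1}^{2^{j-1}}i^{2(H'-H)}e_{j,i}(Y)^2.$$
By~\eqref{eq:UV}, $S_j$ is a function of the plot.
\begin{itemize}
\item \emph{The mean is monotone.} Let $\theta_0<\theta_1$. By Lemma~\ref{lem:spec}, $F_{\theta_0}-F_{\theta_1}$ is the spectral density of a stationary Gaussian process $W$, of variance $\theta_0^{-2H}-\theta_1^{-2H}$. Hence $\E_{\theta_0}[S_j]-\E_{\theta_1}[S_j]=2^{2H'j}\E[U_j(W,W)]$. We keep only the term $i=1$, for which $2^{H'j}\delta_{j,1}W=2^{H'}W_s-2W_{s'}$ at two times $s$ and $s'$. The triangle inequality gives
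\begin{equation}\label{eq:gap}
\E_{\theta_0}[S_j]-\E_{\theta_1}[S_j]\geq(2-2^{H'})^2\left(\theta_0^{-2H}-\theta_1^{-2H}\right).
\end{equation}

\item \emph{An inequality for second differences.} For a function $z$ on $\mathbb R$, let $d_{j,i}z$ be its second difference on $[(i-1)2^{1-j},i2^{1-j}]$. The following bound on Faber-Schauder coefficients is classical~\cite{Triebel}:
\begin{equation}\label{eq:FS}
\sum_{j\geq1}\sum_{i=1}^{2^{j-1}}2^{2Hj}|d_{j,i}z|^2\leq C\|z\|_{(\nu)}^2.
\end{equation}
To verify it, write $z=\sum_{k\geq0}z_k$, where $z_k$ contains the frequencies $2^k\leq1+|\omega|<2^{k+1}$. For $k\leq j$, we bound $\sum_i|d_{j,i}z_k|^2$ by $C2^{-3j}\|z_k''\|_{L^2}^2$. For $k>j$, we bound it by $C(2^j\|z_k\|_{L^2}^2+\|z_k\|_{L^2}\|z_k'\|_{L^2})$. Thus
$$2^{2Hj}\sum_i|d_{j,i}z_k|^2\leq C\min\left(2^{-(3-2H)(j-k)},2^{-2H(k-j)}\right)\|z_k\|_{(\nu)}^2,$$
and~\eqref{eq:FS} follows from the inequalities of Minkowski and Young.

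\item \emph{The variance.} Let $\psi$ be smooth, supported in $(\frac14,2)$, and equal to $1$ on $[\frac12,1]$. For $n\geq0$, put $g_n(t)=\psi(t)t^{H'}g((\ln t-n\ln2)/\theta')$. The bound $\sum_n\|g_n\|_{(x)}^2\leq C\|g\|_{(x)}^2$ holds for $x\in\{0,2\}$ by a change of variables and bounded overlap, and thus for $x=\nu$ by interpolation.

For $i\geq2$, let $n$ be such that $2^{j-n-2}<i\leq2^{j-n-1}$. Then $\delta_{j,i}g=2^{-H'n}d_{j-n,i}g_n$, so that $|e_{j,i}(g)|\leq C2^{H(j-n)}|d_{j-n,i}g_n|$. For $i=1$, we have $|e_{j,1}(g)|\leq C\sup|g_{j-1}|\leq C\|g_{j-1}\|_{(\nu)}$. With~\eqref{eq:FS} and Lemma~\ref{lem:spec}, we get
$$\sum_{j,i}|e_{j,i}(g)|^2\leq C\|g\|_{(\nu)}^2\leq C\|g\|_{F_\theta}^2.$$
By~\eqref{eq:dual}, the covariance matrix $K$ of the variables $e_{j,i}(Y)$ is therefore bounded on $\ell^2$. The covariance matrix of their squares has entries $2K_{\alpha\alpha'}^2$, whose row sums are at most $2\|K\|^2$. Consequently, for every finite sequence $(c_j)$,
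\begin{equation}\label{eq:var}
\Var_\theta\Big(\sum_jc_jS_j\Big)\leq C\sum_jc_j^2v_j,\qquad v_j=\sum_{i=1}^{2^{j-1}}i^{4(H'-H)}.
\end{equation}

\item \emph{The estimator.} Let $\Lambda_J=\sum_{j=1}^J1/v_j$ and $\bar S_J=\Lambda_J^{-1}\sum_{j=1}^JS_j/v_j$. If $H'<H-1/4$, then $v_j\asymp1$ and $\Lambda_J\asymp J$. If $H'=H-1/4$, then $v_j\asymp j$ and $\Lambda_J\asymp\ln J$. By~\eqref{eq:var}, $\Var_\theta(\bar S_J)\leq C/\Lambda_J$. The function $\theta\mapsto\E_\theta[\bar S_J]$ is continuous and satisfies~\eqref{eq:gap}. Let $\hat\theta_J$ be the point where it equals $\bar S_J$, or $1$ if there is no such point. Chebyshev's inequality gives $\hat\theta_J-\theta=O_{\PP_\theta}(\Lambda_J^{-1/2})$. For two given values of $\theta$, a subsequence of $\hat\theta_J$ converges almost surely to the true value under both laws, which proves the singularity. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Corollary~\ref{cor:search}}\label{app:cor}

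\begin{proof}
Suppose that $\hat\theta_T$ is consistent at $\theta_0$ and at $\theta_1\neq\theta_0$. Let $E_T$ be the event that the search stops within $n$ steps and that $|\hat\theta_T-\theta_0|<|\theta_1-\theta_0|/2$. For $n$ large enough, $\liminf_T\PP_{\theta_0}(E_T)\geq1/2$, whereas $\PP_{\theta_1}(E_T)\to0$. Along a sequence of values of $T$, the $\PP_{\theta_1}$-probability of $E_T$ given the seed tends to $0$ almost surely. For a given seed, $E_T$ depends only on the plots of a fixed finite set $\mathcal P$. By Theorem~\ref{th:several}, its conditional $\PP_{\theta_0}$-probability also tends to $0$. Dominated convergence gives a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\begin{proof}
The lower bound uses Le Cam's two-point method.
\begin{itemize}
\item Every point $t_a+(1-t_a)i/n$ with $i\geq1$ and $n\leq N$ is at least $1/N$. So $\mathcal M_{N,T}$ depends only on the restriction of $Y$ to $E=[-L,0]\cup\{-T\}$, where $L=\ln(N)/\theta_{\min}$ and the point $-T$ is omitted if $T=\infty$.

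\item Let $\theta_1\in[\theta_0,\theta_0+1]$ and $b=F_{\theta_1}/F_{\theta_0}-1$. Lemma~\ref{lem:spec} gives $|b(\omega)|\leq C(\theta_1-\theta_0)/(1+\omega^2)$. Take a finite subset of $E$, and a basis $(\ell_k)$ of the real combinations of evaluations on this subset such that the $\ell_k(Y)$ are orthonormal under $\PP_{\theta_0}$. The functions $\pi_k(\omega)=\ell_k(e^{i\omega\cdot})$ are orthonormal in $L^2(F_{\theta_0})$. Under $\PP_{\theta_1}$, the covariance matrix of the $\ell_k(Y)$ is $\mathrm{Id}+\Delta$, where $\Delta_{kk'}=\int\pi_k\overline{\pi_{k'}}\,bF_{\theta_0}$.

Choose a smooth $\psi$ equal to $1$ on $E$, with $\|\psi\|_{(2)}^2\leq C(L+1)$. Bessel's inequality and~\eqref{eq:Peetre} give
$$\sum_k|\pi_k(\omega)|^2=\sum_k|\ell_k(\psi e^{i\omega\cdot})|^2\leq\|\psi e^{i\omega\cdot}\|_{F_{\theta_0}}^2\leq\frac{C(L+1)}{F_{\theta_0}(\omega)},$$
since $F_{\theta_0}(\omega)\asymp(1+\omega^2)^{-\nu}$. By Bessel's inequality again,
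$$\sum_{k,k'}\Delta_{kk'}^2\leq\int b^2\sum_k|\pi_k|^2F_{\theta_0}\leq C(L+1)(\theta_1-\theta_0)^2.$$

\item Take $\theta_1=\theta_0+2c/\sqrt{\ln N}$, with $c$ so small that $\theta_1\leq\theta_0+1$ and that the last bound is at most $1/4$. The Kullback-Leibler divergence $\frac12(\operatorname{tr}\Delta-\ln\det(\mathrm{Id}+\Delta))$ is then at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. This holds for every finite subset of $E$, and hence for the restrictions of $Y$ to $E$. The two events $|\hat\theta-\theta_i|<c/\sqrt{\ln N}$, $i\in\{0,1\}$, are disjoint. The sum of the two error probabilities is therefore at least $3/4$, which proves the lower bound.

\item For the upper bound, let $T=\infty$, fix $\theta'\geq\theta_{\min}$, and let $1\leq j\leq J=\lfloor\log_2N\rfloor$. As a function of $H'$, the statistic $V_{(H',\theta'),j}$ is a finite combination of exponentials $x^{H'}$, whose bases $x$ are the positive numbers among the $t_{j,i}^2$ and $t_{j,i-1}t_{j,i}$. Its coefficients are determined by its values at finitely many points of any interval. The smallest base is $4^{-j}$, and its coefficient is $2Y^2_{-j\ln2/\theta'}$. We can thus compute $J^{-1}\sum_{j=1}^JY^2_{-j\ln2/\theta'}$. This variable has mean $\theta^{-2H}$ and, as $r$ decays exponentially, a variance $O(1/J)$ locally uniformly in $\theta$. Raising it to the power $-1/(2H)$ gives the required estimator. \qedhere
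\end{itemize}
\end{proof}

\end{document}
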